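\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A short proof of the sharp asymmetric Poincar\'e inequality
and of the related estimates for fundamental frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haddad, Horta and Montenegro found the optimal constant and all extremizers of the one-dimensional asymmetric Poincar\'e inequality. We deduce their theorem, including the degenerate case, from two applications of the classical Poincar\'e inequality. We then recover their sharp planar estimates for fundamental frequencies, in every dimension and with no assumption on the boundary.
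\end{abstract}

\section{Overview and main statements}\label{sec1}

The Faber--Krahn inequality bounds a fundamental frequency when the operator is fixed and the domain varies. One may instead fix a bounded domain $\Omega\subset\R^n$, let the operator range over a normalized family, and ask:
\begin{itemize}
\item[(I)] What are the best lower and upper bounds for the fundamental frequency?
\item[(II)] Which operators, if any, attain them?
\end{itemize}
Horta and Montenegro treated these questions in the plane for operators generated by quadratic forms \cite{HM1} and by seminorms \cite{HM2}; see \cite[Section 2]{BH} for an account of seminorms in higher dimensions. Haddad, Horta and Montenegro \cite{HHM} treated asymmetric seminorms for $n=1,2$. Their work rests on a sharp one-dimensional inequality, \cite[Theorem 1.1]{HHM}, and our main purpose is to give a simpler proof of it.

We follow the notation of \cite{HHM}. Fix $p>1$, and let $\mathscr H$ be the set of non-negative, convex, positively $1$-homogeneous functions on $\R^n$. For $H\in\mathscr H$, put
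\[
\lambda_p^H(\Omega):=\inf\Big\{\int_\Omega H^p(\nabla u)\,dx:\ u\in W_0^{1,p}(\Omega),\ \|u\|_p=1\Big\}.
\]
For the Euclidean norm this is the first Dirichlet eigenvalue $\lambda_{1,p}(\Omega)$ of $-\Delta_p$. The level $\lambda_p^H(\Omega)$ is called a \emph{fundamental frequency} if the equation
\[
-\Delta_p^Hu:=-\operatorname{div}\big(H^{p-1}(\nabla u)\nabla H(\nabla u)\big)=\lambda_p^H(\Omega)|u|^{p-2}u
\]
has a non-zero weak solution in $W_0^{1,p}(\Omega)$. The vector field is required to be defined almost everywhere, and is read as $0$ where $H(\nabla u)=0$. Let $\E(\Omega)$ be the set of operators $-\Delta_p^H$, $H\ne0$, with this property. A non-zero solution minimizes the Rayleigh quotient, as one sees by using it as a test function. Conversely, if $H^p\in C^1(\R^n)$, every minimizer is a solution by the Lagrange multiplier rule.

We start with $n=1$ and $\Omega=(-T,T)$. The elements of $\mathscr H$ are then
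\[
H_{a,b}(t):=at^++bt^-=\max\{at,-bt\},\qquad a,b\ge0,
\]
and we write $\lambda_p^{a,b}$ for $\lambda_p^{H_{a,b}}$. Since $u\mapsto-u$ exchanges $a$ and $b$, we take $a>0$.

When $b=0$, the extremizers are sought in a class larger than $W_0^{1,p}(-T,T)$. Let $W_{pw}^{1,p,+}(-T,T)$ consist of the functions that are $W^{1,p}$ on each interval of some finite partition of $(-T,T)$, jump only downwards, and satisfy $u(-T)\le0\le u(T)$. For these functions $u'$ means the piecewise derivative. Set
\[
X:=W_0^{1,p}(-T,T)\ \text{ if } b>0,\qquad X:=W_{pw}^{1,p,+}(-T,T)\ \text{ if } b=0.
\]
Finally, let $\varphi_p$ be the positive first eigenfunction of $-\Delta_p$ on $(-T,T)$ with $\|\varphi_p\|_p=1$. The following statement comprises Theorems 1.1, 2.1 and 2.2 of \cite{HHM}.

\begin{theorem}[Haddad--Horta--Montenegro]\label{T1}
Let $p>1$, $T>0$, $a>0$ and $b\ge0$.
\begin{itemize}
\item[(i)] Every $u\in X$ satisfies
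\begin{equation}\label{API}
\int_{-T}^T H_{a,b}^p(u')\,dt\ \ge\ \Big(\frac{a+b}2\Big)^p\lambda_{1,p}(-T,T)\int_{-T}^T|u|^p\,dt,
\end{equation}
and $\lambda_p^{a,b}(-T,T)=\big(\frac{a+b}2\big)^p\lambda_{1,p}(-T,T)$.
\item[(ii)] A non-zero $u\in X$ gives equality in \eqref{API} if and only if it is a positive multiple of $u_p$ or of $v_p(t):=-u_p(-t)$, where
\[
t_0:=\frac{a-b}{a+b}\,T,\qquad
u_p(t):=\begin{cases}
\varphi_p\Big(\dfrac{T(t-t_0)}{T+t_0}\Big)&\text{if }-T<t<t_0,\\[3mm]
\varphi_p\Big(\dfrac{T(t-t_0)}{T-t_0}\Big)&\text{if }t_0\le t<T.
\end{cases}
\]
\item[(iii)] The level $\lambda_p^{a,b}(-T,T)$ is a fundamental frequency exactly when $b>0$. Thus $\E((-T,T))=\{-\Delta_p^{H_{a,b}}:a,b>0\}$.
\end{itemize}
\end{theorem}

The proof in \cite{HHM} consists of two separate arguments. For $b=0$ it uses approximation, three successive reductions of the admissible class, and an analysis of the Euler--Lagrange equation. For $b>0$, as in \cite{HM3}, it uses the existence and regularity of a minimizer, Harnack's inequality, Hopf's lemma, a gluing lemma for weak solutions, and a uniqueness theorem. The case $b>0$ can also be approached through anisotropic symmetrization and its equality cases \cite{VS,PPS}, or by checking that $u_p$ is an eigenfunction and using an anisotropic Picone inequality \cite{BF,PPS,HM3}. The usual treatment of equality by these methods relies on the strict convexity of $H_{a,b}^p$, which fails for $b=0$.

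We need none of these tools. We cut the interval at $t_0$, whatever the function $u\ge0$ may be, and on each piece we bound $u$ by a multiple of a primitive of $H_{a,b}(u')$. The classical Poincar\'e inequality for the two primitives gives \eqref{API} and its equality cases, for all $b\ge0$ at once.

Cutting at a fixed point and majorizing by a primitive are old devices, found in the proofs of Opial's inequality by Olech \cite{O} and Mallows \cite{M}. For $b=0$, the last reduction in \cite[Proposition 2.2]{HHM} builds a similar monotone majorant for polynomials, and even reflection is used in that paper too. The division of an interval in the ratio $a:b$ already appears in \cite[Theorem 1.2]{PPS}. Our contribution is the observation that two majorants, one from each endpoint, prove the whole theorem.

We now return to (I) and (II) for $n\ge2$. Put $\|H\|:=\max_{|\xi|=1}H(\xi)$. Let $\Lambda^{\min}(\Omega)$ and $\Lambda^{\max}(\Omega)$ be the best constants such that
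\begin{equation}\label{SSE}
\Lambda^{\min}(\Omega)\|H\|^p\le\lambda_p^H(\Omega)\le\Lambda^{\max}(\Omega)\|H\|^p
\end{equation}
whenever $-\Delta_p^H\in\E(\Omega)$. We call $H\in\mathscr H\setminus\{0\}$ \emph{extremal} for one of these bounds if it gives equality there, whether or not $-\Delta_p^H\in\E(\Omega)$.

\begin{theorem}\label{T2}
For every bounded domain $\Omega\subset\R^n$, $n\ge2$, we have $\Lambda^{\max}(\Omega)=\lambda_{1,p}(\Omega)$. The extremals for the upper bound are exactly the positive multiples of the Euclidean norm.
\end{theorem}

For a unit vector $\omega$, let $L_\omega$ be the supremum of the lengths of the segments in $\Omega$ parallel to $\omega$, and put $H_\omega(\xi):=(\xi\cdot\omega)^+$. Following \cite{HM2}, we say that $\Omega$ has \emph{optimal anisotropic design} if $\omega\mapsto L_\omega$ attains its supremum.

\begin{theorem}\label{T3}
For every bounded domain $\Omega\subset\R^n$, $n\ge2$, we have
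\[
\Lambda^{\min}(\Omega)=\inf_{|\omega|=1}\lambda_{1,p}(0,2L_\omega)>0.
\]
The lower bound has an extremal if and only if $\Omega$ has optimal anisotropic design. If $\omega$ maximizes $L_\omega$, the positive multiples of $H_\omega$ are extremal. No extremal generates an operator in $\E(\Omega)$.
\end{theorem}

For $n=2$ these are Theorems 1.5 and 1.6 of \cite{HHM}. The uniqueness in Theorem \ref{T2} is proved there under the Wiener condition on $\partial\Omega$, which is also assumed in \cite[Theorem 2.9]{BH}; a different argument lets us drop it. Our proof of Theorem \ref{T3} is a shortened form of the slicing argument of \cite{HM2,HHM}. Theorems 1.2 and 1.4 of \cite{HHM}, which concern membership in $\E(\Omega)$, are neither used nor reproved here.

The paper is arranged as follows.
\begin{description}
\item[Section \ref{sec2}:] The complete proof of Theorem \ref{T1}.
\item[Section \ref{sec3}:] The value of $\lambda_p^{H_\omega}(\Omega)$, obtained by slicing.
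\item[Section \ref{sec4}:] The proofs of Theorems \ref{T2} and \ref{T3}.
\end{description}

\section{The asymmetric Poincar\'e inequality for $n=1$}\label{sec2}

Write $\lambda:=\lambda_{1,p}(-1,1)$, and let $\varphi$ be the function $\varphi_p$ for $T=1$. We use only the classical facts that define these two objects:
\begin{equation}\label{PI}
\lambda\int_{-1}^1|w|^p\,dx\le\int_{-1}^1|w'|^p\,dx\qquad\text{for all }w\in W_0^{1,p}(-1,1),
\end{equation}
and equality holds exactly for the multiples of the positive function $\varphi$ (see \cite{L}). By uniqueness, $\varphi$ is even. Moreover $\varphi'>0$ on $(-1,0)$, because $|\varphi'|^{p-2}\varphi'$ is odd and has derivative $-\lambda\varphi^{p-1}<0$.

We apply \eqref{PI} in the following form.

\begin{lemma}\label{L1}
Let $\ell>0$, and let $f,g\in L^p(0,\ell)$ be non-negative functions with $\ell f(s)\le\int_0^sg$ for almost every $s$. Then
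\[
\lambda\int_0^\ell f^p\,ds\le\int_0^\ell g^p\,ds.
\]
Equality holds if and only if $f(s)=c\,\varphi(s/\ell-1)$ for some $c\ge0$ and $g=\ell f'$.
\end{lemma}

\begin{proof}
The even function $w(x):=\frac1\ell\int_0^{\ell(1-|x|)}g$ belongs to $W_0^{1,p}(-1,1)$. It satisfies $f(s)\le w(s/\ell-1)$ and $g(s)=w'(s/\ell-1)$ almost everywhere. Hence
\[
\lambda\int_0^\ell f^p\,ds\le\frac{\lambda\ell}2\int_{-1}^1w^p\,dx\le\frac\ell2\int_{-1}^1|w'|^p\,dx=\int_0^\ell g^p\,ds.
\]
The first inequality is an equality exactly when $f(s)=w(s/\ell-1)$ almost everywhere, and the second exactly when $w=c\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
To prove \eqref{API} and (ii), we may rescale $t$ and $H_{a,b}$ so that $T=1$ and $a+b=2$. The constant in \eqref{API} is then $\lambda$, and the intervals $(-1,t_0)$ and $(t_0,1)$ have lengths $a$ and $b$.

\medskip
\noindent\textbf{First step: non-negative functions.}
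Let $0\le u\in X$ and $g:=H_{a,b}(u')=\max\{au',-bu'\}$. Then
\begin{equation}\label{key}
a\,u(t)\le\int_{-1}^tg\qquad\text{and}\qquad b\,u(t)\le\int_t^1g.
\end{equation}
Indeed, for $b>0$ we have $u(t)=\int_{-1}^tu'=-\int_t^1u'$. For $b=0$ the second inequality is trivial, and $u(t)\le\int_{-1}^tu'$ because $u(-1)\le0$ and $u$ jumps only downwards.

By \eqref{key}, Lemma \ref{L1} applies to $u$ and $g$ on $(-1,t_0)$, with $\ell=a$ and $s=1+t$. It also applies on $(t_0,1)$, with $\ell=b$ and $s=1-t$, unless $b=0$, when that interval is empty. Adding the results gives \eqref{API}.

If equality holds, the lemma gives $c,c'\ge0$ such that
\[
u(t)=c\,\varphi\Big(\frac{t-t_0}a\Big)\ \text{ on }(-1,t_0),\qquad
u(t)=c'\varphi\Big(\frac{t-t_0}b\Big)\ \text{ on }(t_0,1).
\]
When the second interval is non-empty, $u$ is continuous, so $c=c'$. Thus $u=cu_p$. Conversely, $u_p\in X$ increases on the first interval and decreases on the second. So for $u=cu_p$ we have $g=\ell\,du/ds$ on each, and equality holds.

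\medskip
\noindent\textbf{Second step: arbitrary functions.}
The class $X$ is preserved by taking positive parts and by the map $u(t)\mapsto-u(-t)$. The latter map changes neither side of \eqref{API}. Hence, for $u\in X$, the non-negative functions
\[
u_1(t):=u^+(t),\qquad u_2(t):=u^-(-t)
\]
belong to $X$, and each side of \eqref{API} for $u$ is the sum of the corresponding sides for $u_1$ and $u_2$. By the first step, \eqref{API} holds, with equality exactly when $u_1$ and $u_2$ are non-negative multiples of $u_p$. In that case one of them is zero, since $u_p>0$ on $(-1,1)$ and $u^+u^-=0$. This proves (ii).

\medskip
\noindent\textbf{Conclusion.}
We now drop the normalization. If $b>0$, then $u_p\in W_0^{1,p}(-T,T)$, which gives the value of $\lambda_p^{a,b}$. For $b=0$, the lower bound is \eqref{API}, and the upper bound follows, as in \cite[Corollary 1.1]{HM3}, by letting $\varepsilon\to0^+$ in $\lambda_p^{a,0}\le\lambda_p^{a,\varepsilon}$. This proves (i). Finally, $H_{a,b}^p$ is $C^1$, so $\lambda_p^{a,b}$ is a fundamental frequency exactly when it is attained in $W_0^{1,p}(-T,T)$. This happens for $b>0$. By (ii) it does not happen for $b=0$, because then $u_p(T)=-v_p(-T)=\varphi_p(0)>0$. This proves (iii).
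\end{proof}

\section{Fundamental frequencies for $n\ge2$: half-space kernels}\label{sec3}

The next result contains \cite[Theorem 1.3]{HHM}. Note that $\lambda_{1,p}(0,2L)=\lambda L^{-p}$ by scaling.

\begin{proposition}\label{P1}
Let $\Omega\subset\R^n$ be a bounded domain and let $|\omega|=1$. Then $\lambda_p^{H_\omega}(\Omega)=\lambda L_\omega^{-p}$, and
\begin{equation}\label{strict}
\int_\Omega H_\omega^p(\nabla u)\,dx>\lambda L_\omega^{-p}\int_\Omega|u|^p\,dx
\qquad\text{for all }u\in W_0^{1,p}(\Omega)\setminus\{0\}.
\end{equation}
In particular, $-\Delta_p^{H_\omega}\notin\E(\Omega)$.
\end{proposition}

\begin{proof}
Choose orthonormal coordinates $(y,t)\in\R^{n-1}\times\R$ with $\omega=(0,1)$, and let $\Omega_y:=\{t:(y,t)\in\Omega\}$. Approximate $u$ in $W^{1,p}$ by functions in $C_c^\infty(\Omega)$. By Fubini's theorem, a subsequence converges in $W^{1,p}(\Omega_y)$ for almost every $y$. For such $y$, we have $u(y,\cdot)\in W_0^{1,p}(J)$ on each component $J$ of $\Omega_y$. Theorem \ref{T1} with $(a,b)=(1,0)$ gives
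\[
\int_J\big((\partial_tu)^+\big)^p\,dt\ge\lambda|J|^{-p}\int_J|u|^p\,dt\ge\lambda L_\omega^{-p}\int_J|u|^p\,dt,
\]
and the first inequality is strict unless $u(y,\cdot)=0$ on $J$. Summing over $J$ and integrating in $y$ gives \eqref{strict}.

If $0<\ell<L_\omega$, then $\Omega$ contains a closed segment of length $\ell$ parallel to $\omega$, and hence a cylinder $B\times J$ with $B$ an open ball and $|J|=\ell$. Take non-zero $\eta\in C_c^\infty(B)$ and $\psi\in C_c^\infty(J)$ with $\eta\ge0$. The Rayleigh quotient of $\eta(y)\psi(t)$ for $H_\omega$ equals that of $\psi$ for $H_{1,0}$. Thus $\lambda_p^{H_\omega}(\Omega)\le\lambda_p^{1,0}(J)=\lambda\ell^{-p}$, and we let $\ell\to L_\omega$.
\end{proof}

\section{Anisotropic spectral optimization for $n\ge2$}\label{sec4}

For the upper bound we use one more classical fact: on any bounded domain, the positive first Dirichlet eigenfunction of $-\Delta_p$ is bounded \cite{L,FL}. We test its equation with a power of the eigenfunction times an exponential weight, a choice familiar from the estimates of Moser and Agmon.

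\begin{proof}[Proof of Theorem \ref{T2}]
Put $\mu:=\lambda_{1,p}(\Omega)$. If $\|H\|=1$, then $H\le|\cdot|$, so $\lambda_p^H(\Omega)\le\mu$. Equality holds for the Euclidean norm, and $-\Delta_p\in\E(\Omega)$. Hence $\Lambda^{\max}(\Omega)=\mu$.

Suppose that $\|H\|=1$ and $\lambda_p^H(\Omega)=\mu$, but $H(\omega)<1$ for some unit vector $\omega$. By continuity, there is $\theta\in(0,1)$ such that $H(\xi)<|\xi|$ whenever $\xi\cdot\omega>\theta|\xi|$. Let $\phi$ be the positive first eigenfunction of $-\Delta_p$ on $\Omega$ with $\|\phi\|_p=1$. From
\[
\mu\le\int_\Omega H^p(\nabla\phi)\,dx\le\int_\Omega|\nabla\phi|^p\,dx=\mu
\]
we get $H(\nabla\phi)=|\nabla\phi|$ almost everywhere. Therefore
\begin{equation}\label{cone}
\partial_\omega\phi\le\theta|\nabla\phi|\quad\text{almost everywhere in }\Omega.
\end{equation}

Let $k\ge1$ and $\beta>0$. Put $q:=k+p-1$ and $\rho(x):=e^{-\beta x\cdot\omega}$, and define $A,B>0$ by
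\[
A^p=\int_\Omega|\nabla\phi|^p\,\phi^{k-1}\rho\,dx,\qquad
B^p=\int_\Omega\phi^p\,\phi^{k-1}\rho\,dx.
\]
Since $\phi$ is bounded, $\phi^q\rho$ and $\phi^k\rho$ belong to $W_0^{1,p}(\Omega)$. The identity $\int_\Omega\partial_\omega(\phi^q\rho)\,dx=0$, together with \eqref{cone} and H\"older's inequality for the measure $\phi^{k-1}\rho\,dx$, gives
\[
\beta B^p=q\int_\Omega\phi^{q-1}\,\partial_\omega\phi\,\rho\,dx\le q\theta AB^{p-1}.
\]
Thus $B\le q\theta A/\beta$. Testing $-\Delta_p\phi=\mu\phi^{p-1}$ with $\phi^k\rho$ and estimating in the same way, we obtain
\begin{align*}
kA^p&=\mu B^p+\beta\int_\Omega|\nabla\phi|^{p-2}\,\partial_\omega\phi\,\phi^k\rho\,dx\\
&\le\mu B^p+\beta\theta A^{p-1}B\le\big(\mu(q\theta/\beta)^p+q\theta^2\big)A^p.
\end{align*}
Divide by $A^p$ and let $\beta\to\infty$. This gives $k\le(k+p-1)\theta^2$, which is false for large $k$. Hence $H$ is the Euclidean norm.
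\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $m:=\inf_\omega\lambda L_\omega^{-p}$, so that $m\ge\lambda(\operatorname{diam}\Omega)^{-p}>0$.

Let $\|H\|=1$, choose a unit vector $\omega$ with $H(\omega)=1$, and let $z$ be a subgradient of $H$ at $\omega$. By homogeneity, $z\cdot\omega=1$ and $z\cdot\xi\le H(\xi)\le|\xi|$ for all $\xi$. Thus $|z|\le1$, which forces $z=\omega$. It follows that $H\ge H_\omega$ (compare \cite[Proposition 4.2]{HHM}). By Proposition \ref{P1},
\begin{equation}\label{low}
\lambda_p^H(\Omega)\ge\lambda L_\omega^{-p}\ge m,
\end{equation}
and so $\Lambda^{\min}(\Omega)\ge m$.

For the reverse inequality, take any unit vector $\nu$ and $\varepsilon\in(0,1)$, and define $G_\varepsilon\in\mathscr H$ by
\[
G_\varepsilon^p(\xi):=(1-\varepsilon)H_\nu^p(\xi)+\varepsilon|\xi|^p.
\]
Then $\|G_\varepsilon\|=1$. The function $G_\varepsilon^p$ is convex, of class $C^1$ and at least $\varepsilon|\xi|^p$, so the direct method shows that $-\Delta_p^{G_\varepsilon}\in\E(\Omega)$. Hence $\Lambda^{\min}(\Omega)\le\int_\Omega G_\varepsilon^p(\nabla u)\,dx$ for every $u\in W_0^{1,p}(\Omega)$ with $\|u\|_p=1$. Let $\varepsilon\to0$, and then take the infimum over $u$ and $\nu$. Proposition \ref{P1} gives $\Lambda^{\min}(\Omega)\le m$.

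If $H$ is extremal and $\|H\|=1$, both inequalities in \eqref{low} are equalities, so $\omega$ maximizes $L_\omega$. Moreover, \eqref{strict} and $H\ge H_\omega$ show that $\lambda_p^H(\Omega)$ is not attained, so $-\Delta_p^H\notin\E(\Omega)$. Conversely, if $\omega$ maximizes $L_\omega$, then $\lambda_p^{H_\omega}(\Omega)=m$ by Proposition \ref{P1}, and the positive multiples of $H_\omega$ are extremal.
\end{proof}

\end{document}
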